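# A Rate-Distortion Theorem for Shape Localization with Noisy Questions under Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the recovery of an object that is cut into strips, from noisy and costly questions asking whether one cross-section lies in a chosen window. Any policy has expected cost at least the rate-distortion function of the prior divided by the best capacity per unit cost, even if it may ask arbitrary yes/no questions about the whole object. We prove a matching result for every log-concave prior on the endpoints of the cross-sections. Under symmetric noise, greedy questions about one endpoint at a time, suitably scheduled and stopped, stay within this cost and exceed each prescribed mean absolute error by at most a constant factor. The factor depends only on the question types, and not on the prior, the number of strips or the accuracy. For general noise with finite divergences and $r$-th power error, $0<r\le2$, we determine the supremum of the rates that can replace capacity per unit cost in this statement. Every smaller rate is attained in a single pass that never returns to a strip.

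## 1. Introduction

We ask how much scanning time is needed to find the outline of an object to a prescribed accuracy. The motivating instrument is the scanning electron microscope (SEM). There, a question is answered by imaging a window and running a classifier, and longer exposures give more reliable answers.

Sznitman, Lucchi, Frazier, Jedynak and Fua (2013) modelled one strip of such an image, in which the target is an interval. They proved that a greedy policy minimizes posterior entropy plus cost over every horizon. To image a whole object, they ran this policy on successive strips and passed the posterior along, a step that they supported by experiments.

Two issues remain. First, low entropy does not imply accuracy: a policy can be optimal for entropy while spending every question on one endpoint. Second, an object has a great many dependent endpoints, and each question sees only one strip. Such questions might be much less useful than questions about the entire shape.

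We resolve both issues for log-concave priors. Let $R(d)$ be the rate-distortion function for a vector $d$ of endpoint tolerances, and let $\kappa^*$ be the best capacity per unit cost. No policy meets the tolerances at expected cost below $R(d)/\kappa^*$. In the noise model of Sec. 3, we prove the following.

- For symmetric noise and absolute error, greedy questions achieve errors at most $Md_i$ at expected cost at most $R(d)/\kappa^*$. The constant $M$ depends only on the question types. The cost bound has no additional factor and no additive term (Theorem 4.8).
- For general noise and $r$-th power error, $0<r\le 2$, there is an explicit rate $\kappa_r\ge\kappa^*/(1+2r)$ with the following property. Every smaller rate can replace $\kappa^*$ in this guarantee, using possibly non-greedy questions, and no larger rate can (Theorems 4.8 and 4.9).
- Every rate below $\kappa_r$ remains attainable when the strips arrive in a fixed order and each must be estimated and discarded before the next is seen (Theorem 5.1).

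The main difficulty is that a search running at full capacity leaves errors with heavy tails, and prediction carries these errors to other strips. Checking every strip is too expensive, since the strips may far outnumber the affordable questions. We introduce a potential that measures the remaining uncertainty at all scales, and show that it pays for every repair.

Sec. 2 reviews earlier work and Sec. 3 sets up the problem. Sec. 4 constructs the policy and proves the main theorems. Sec. 5 treats destructive scanning and budgets, and Sec. 6 concludes.

## 2. Related Literature

Questioning a quantile of the posterior goes back to Horstein (1963). Its optimality for entropy is due to Jedynak et al. (2012), and to Sznitman et al. (2013) for intervals and priced questions. Burnashev & Zigangirov (1974) and Waeber et al. (2013) proved geometric convergence for a discretized version and for the original. Shayevitz & Feder (2011) showed that posterior matching achieves capacity with vanishing error probability, and we use their representation of the posterior by iterated random maps. Tsiligkaridis et al. (2014) derived a lower bound on squared error from entropy, together with an upper bound that has a smaller exponent. We need a sharper scalar result, namely an expected stopping time with the capacity coefficient and an additive constant that is uniform over priors. The divergences that limit this result also govern the protection of a special message in channel coding (Borade et al., 2009).

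For boundaries, Korostelev (1999), Castro et al. (2005) and Castro & Nowak (2008) studied minimax rates over classes defined by regularity conditions. In particular, Castro & Nowak run noisy bisection on a grid of lines and interpolate. These results concern the power of the budget in the error. Ours compares with the best policy for each individual log-concave prior and keeps the exact coefficient of the cost.

In source coding, Zamir et al. (2008) attain the Gaussian rate-distortion function by prediction, with linear filters and an additive Gaussian channel. Marsiglietti & Kostina (2018) bound the gap to the Shannon lower bound for log-concave sources. Bobkov & Madiman (2011) gave an entropic form of Bourgain's slicing problem, which Klartag & Lehec (2025) resolved using a bound of Guan (2024). We use that theorem once. Our two rules for selecting strips adapt the maximal-volume principle (Goreinov & Tyrtyshnikov, 2001) and online kernel sparsification (Engel et al., 2004). The determinant involved is the Gaussian information gain used by Srinivas et al. (2010).

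## 3. Formulation and Objective

An object meets each of $n/2$ strips in an interval. A *window question* names a strip, a window and a type $k\in\{1,\dots,K\}$. Its true answer is $1$ if the cross-section lies in the window, and $0$ otherwise.

Let $X\in\mathbb R^n$ list the right endpoints and the negatives of the left endpoints. Extending a window to one end of its strip gives an *endpoint question*, "is $X_i\le x$?". Our policies use only endpoint questions, and we compare them with policies that may ask whether $X$ lies in any Borel set.

A question of type $k$ costs $W(k)>0$. Given the true answer $z$, the observed answer has a known density $f_z^k$, independently of $X$ and of the past. Discrete answers are allowed. We assume throughout that
$$0<D(f_0^k\|f_1^k)<\infty,\qquad 0<D(f_1^k\|f_0^k)<\infty,$$
where $D$ is relative entropy. Logarithms are natural. A type is *symmetric* if an involution of the answer space exchanges its two laws. Put
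$$f_u^k=uf_1^k+(1-u)f_0^k,\qquad \varphi(u,k)=uD(f_1^k\|f_u^k)+(1-u)D(f_0^k\|f_u^k).$$
Then $\varphi(u,k)$ is the information gained from a question whose true answer is $1$ with probability $u$. The capacity per unit cost (cf. Verdú, 1990) is
$$\kappa^*=\max_{u,k}\ \varphi(u,k)/W(k).$$
Fix a maximizer $(u^*,k^*)$. A *greedy question* has type $k^*$ and posterior probability $u^*$. These are the questions of Sznitman et al. (2013) when their price of time equals $\kappa^*$.

The prior is *log-concave* if it has a log-concave density on some affine subspace. Examples are Gaussian fields restricted to convex sets, Markov random fields with convex potentials, and uniform laws on bounded families of shapes defined by convexity or Lipschitz constraints.

**Objective.** Fix $0<r\le2$ and write $\|V\|_r=(E|V|^r)^{1/r}$. A policy chooses questions adaptively, possibly at random, decides when to stop, and outputs $\hat X$. Given tolerances $d_1,\dots,d_n>0$, we want $\|X_i-\hat X_i\|_r\le d_i$ for all $i$ at the least expected cost. Define
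$$R(d)=\inf\{I(X;\hat X):\ \|X_i-\hat X_i\|_r\le d_i\text{ for all }i\},$$
where the infimum is over all joint laws with the given prior.

Let $u_m$ be the posterior probability that the $m$-th true answer is $1$. By the chain rule, $I(X;\hat X)\le E\sum_m\varphi(u_m,k_m)$. Hence any policy that meets the tolerances, with any questions, obeys Shannon's bound
$$E[\mathrm{cost}]\ge R(d)/\kappa^*. \tag{1}$$

## 4. Near-Optimal and Greedy Policy

We first describe the questions and two measures of uncertainty. We then solve the problem for one endpoint and extend the solution to the whole object. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $r$, the question types and the design $\pi$ defined next.

### 4.1. Designs

A *design* is a probability distribution $\pi$ on pairs $(u,k)\in[0,1]\times\{1,\dots,K\}$. Let
$$\varphi_\pi=E_\pi\varphi(u,k),\qquad W_\pi=E_\pi W(k),\qquad D_\pi=\min_{z\in\{0,1\}}E_\pi D(f_u^k\|f_z^k),$$
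and set $\kappa(\pi)=\varphi_\pi/W_\pi$. A design is *admissible* if it has finite support, uses only $0<u<1$, and satisfies $r\varphi_\pi<D_\pi$. Define
$$\kappa_r=\max_\pi\frac{\min\{\varphi_\pi,\ D_\pi/r\}}{W_\pi},\qquad r^*=\frac{\min_z D(f_{u^*}^{k^*}\|f_z^{k^*})}{\varphi(u^*,k^*)}. \tag{2}$$
On $[0,1]$, the function $\varphi(\cdot,k)$ is continuous and strictly concave, and $u\mapsto D(f_u^k\|f_z^k)$ is continuous and convex. In particular the maximum, which is over all designs, exists. The *greedy design* is the point mass at $(u^*,k^*)$. It is admissible exactly when $r<r^*$.

**Lemma 4.1.**

(a) $\kappa^*/(1+2r)\le\kappa_r\le\kappa^*$.

(b) *For each $0<\kappa<\kappa_r$, some admissible design has $\kappa(\pi)>\kappa$.*

(c) *If the type $k^*$ is symmetric, then $r^*>1$.*

(d) *If $k^*$ is unique and $r>r^*$, then $\kappa_r<\kappa^*$.*

*Proof.* (a) The upper bound is immediate. For the lower bound, use type $k^*$ with weights proportional to $1,r,r$ on $u^*,0,1$. The claim follows because $\varphi(u,k)$ is at most each of $D(f_0^k\|f_1^k)$ and $D(f_1^k\|f_0^k)$.

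(b) Take a maximizer in (2). With probability $\eta$, replace $u$ by a Bernoulli variable of mean $u$. This multiplies $\varphi_\pi$ by $1-\eta$, preserves $W_\pi$, and by convexity does not decrease $D_\pi$. Choose $\eta$ so that $\kappa<\kappa(\pi)<\kappa_r$. Then $r\varphi_\pi<D_\pi$. These strict inequalities survive approximation by a finitely supported design with $0<u<1$.

(c) Here $u^*=1/2$. Write $f_1=(1+s)f_{1/2}$, where $s$ has a symmetric law under $f_{1/2}$. Expanding the logarithms gives
$$D(f_{1/2}\|f_z)=\sum_{j\ge1}\frac{Es^{2j}}{2j}>\sum_{j\ge1}\frac{Es^{2j}}{2j(2j-1)}=\varphi(1/2,k^*).$$

(d) Only the greedy design has $\kappa(\pi)=\kappa^*$, and it has $D_\pi/r<\varphi_\pi$. □

### 4.2. Two Measures of Uncertainty

Let $V$ be a real random variable of finite variance, with quantile function $Q$ and median $Q(1/2)$. For $j\ge1$, put
$$v_j=2^{-j-1},\qquad w_j=Q(1-v_j)-Q(v_j),\qquad \omega_j=2^{-j}j^{1-r/2}.$$
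The *spread* of $V$, or of its law, is
$$N(V)=\sum_{j\ge1}\omega_jw_j^r.$$
The policy uses the spread to decide when to stop.

The analysis uses a second quantity. For a square-integrable random vector $V$ and an independent standard Gaussian vector $G$, define
$$J(V)=\int_0^\infty t^{r-1}I(V;V+tG)\,dt\quad(r<2),\qquad J(V)=\operatorname{tr}\operatorname{Cov}(V)\quad(r=2).$$
We write $N(V|\mathcal F)$ and $J(V|\mathcal F)$ for these functionals of the conditional law given a $\sigma$-field $\mathcal F$.

**Lemma 4.2.** *For scalar $V$,*
$$E|V-Q(1/2)|^r\le N(V)\le16(\operatorname{Var}V)^{r/2},\qquad cN(V)\le J(V)\le CN(V).$$

*Proof.* Assume $Q(1/2)=0$ and write $V=Q(U)$ with $U$ uniform. Say that $U$ has level $j$ if $v_j\le\min(U,1-U)<2v_j$. This has probability $2^{-j}$ and implies $|V|\le w_j$, which gives the first inequality.

Integrating $Q^2$ over the intervals $(v_j/2,v_j]$ and their mirror images gives
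$$\sum_j2^{-j}w_j^2\le8EV^2\le16\operatorname{Var}V.$$
Hölder's inequality and $\sum_j j2^{-j}=2$ give the second inequality. This also settles the case $r=2$, so let $r<2$.

*Upper bound on $J$.* Fix $t$, and call $j$ heavy if $w_j^2>jt^2$. Let $P$ be the mixture that gives weight $2^{-j-1}$ to $\mathcal N(0,t^2+w_j^2)$ for each heavy $j$, and the remaining weight $1-\eta\ge1/2$ to $\mathcal N(0,t^2)$. We have
$$I(V;V+tG)\le E\,D(\mathcal N(V,t^2)\|P).$$
On a level that is not heavy, the divergence is at most $2\eta+w_j^2/(2t^2)$. On a heavy level it is at most $(j+1)\log2+\frac12\log(1+w_j^2/t^2)$. Therefore
$$I(V;V+tG)\le\sum_j2^{-j}\left[3\min(j,w_j^2/t^2)+\log(1+w_j^2/t^2)\right].$$
The bracket integrates against $t^{r-1}dt$ to at most $Cj^{1-r/2}w_j^r$.

*Lower bound on $J$.* Let $t_j=w_j/(16\sqrt j)$ and suppose $0<t\le t_j$. By symmetry, assume $Q(1-v_j)\ge w_j/2$. Condition on $\{U\le1/2\}\cup\{U\ge1-v_j\}$, an event of probability at least $1/2$. Its second part has conditional probability between $v_j$ and $1/2$. Comparing $V+tG$ with $w_j/4$ distinguishes the two parts with error probability at most $e^{-8j}\le v_j^4$. With $H_2$ the binary entropy, Fano's inequality gives
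$$I(V;V+tG)\ge\tfrac12\left[H_2(v_j)-H_2(v_j^4)\right]\ge cj2^{-j}.$$
Since $\sum_{l\ge j}l2^{-l}\le4j2^{-j}$, it follows for every $t$ that
$$I(V;V+tG)\ge c\sum_j j2^{-j}\mathbb 1_{t\le t_j}.$$
Integration gives $J(V)\ge cN(V)$. □

**Lemma 4.3.**

(a) *For vectors, $J(V,V')\le J(V)+J(V')$. For scalars, $J(V\pm V')\le2J(V)+2J(V')$ and $J(\lambda V)=|\lambda|^rJ(V)$.*

(b) *For any $\sigma$-field $\mathcal F$ and any fixed vector $a$ of Euclidean norm $|a|\le1$,*
$$J(V)-EJ(V|\mathcal F)\ \ge\ J(a\cdot V)-EJ(a\cdot V|\mathcal F)\ \ge\ 0.$$

*Proof.* Let $r<2$. Information across two channels with independent noises is subadditive, which is the first claim. Adding or subtracting their outputs gives an observation of $V\pm V'$ with noise level $\sqrt2\,t$. Data processing and a change of variables then give the second claim, with factor $2^{r/2}$. The third is a change of variables. By Lemma 4.2, all these quantities are finite.

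For (b), take $G$ independent of $(V,\mathcal F)$. The chain rule gives
$$J(V)-EJ(V|\mathcal F)=\int_0^\infty t^{r-1}I(\mathcal F;V+tG)\,dt.$$
An observation of $a\cdot V$ with noise level $t$ can be produced from $V+tG$ by projecting and adding independent noise. Data processing proves (b).

For $r=2$, part (a) is elementary. Part (b) holds because its left side equals $\operatorname{tr}\operatorname{Cov}(E[V|\mathcal F])$. □

### 4.3. Searching for One Endpoint

Fix an admissible design $\pi$. At step $m$, the *$\pi$-search* draws $(u_m,k_m)$ independently from $\pi$. It asks a question of type $k_m$ at the posterior $u_m$-quantile and observes $Y_m$. We omit the type from the densities below.

If the prior is atomless with quantile function $Q$, the target is $Q(U)$ with $U$ uniform, and the search is equivalent to a $\pi$-search for $U$. We analyse the latter, continued forever. Let $F_m$ be the posterior distribution function of $U$, and put
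$$x_m=F_{m-1}^{-1}(u_m),\qquad Z_m=\mathbb 1_{U\le x_m},\qquad O_m=(u_m,k_m,Y_m).$$
Bayes' rule gives $F_m=g_m\circ F_{m-1}$. Here $g_m$ is the increasing piecewise linear bijection of $[0,1]$ with slope $(f_1/f_{u_m})(Y_m)$ to the left of $u_m$ and slope $(f_0/f_{u_m})(Y_m)$ to the right.

Given the earlier observations and $(u_m,k_m)$, the answer $Y_m$ has density $f_{u_m}$. Thus the $O_m$ are i.i.d. The variable $U_m=F_m(U)$ is uniform and independent of $O_1,\dots,O_m$, and $Z_m=\mathbb 1_{U_{m-1}\le u_m}$. Hence $(U_{m-1},O_m)$ is a stationary Markov chain, which we extend to all $m\in\mathbb Z$.

Define $S_m$ for $m\in\mathbb Z$ by
$$S_0=0,\qquad S_m-S_{m-1}=\iota_m=\log\,(f_{Z_m}/f_{u_m})(Y_m).$$
For $m\ge0$, the posterior density at $U$ is $e^{S_m}$. Choose $\alpha>0$ with $\alpha\le u\le1-\alpha$ on the support of $\pi$. Then $E\iota_m=\varphi_\pi$ and $\iota_m\le\beta:=\log(1/\alpha)$.

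Fix $D'<D_\pi$ and $\varphi'>\varphi_\pi$ with $p:=D'/\varphi'>r$. Let $L_m$ be the least positive integer such that, for all integers $h\ge L_m$:

(i) $S_m-S_{m-h}\le\varphi'h$;

(ii) $g_m\circ\dots\circ g_{m-h+1}(u_{m-h+1})$ is at distance at most $e^{-D'h}$ from $\{0,1\}$;

(iii) $U_m$ is at distance greater than $e^{-D'h}$ from $\{0,1\}$.

For $h\le m$, the point in (ii) is $F_m(x_{m-h+1})$. So (ii) says that old question points lie far out in the tails of the current posterior. For $b>0$, let $T_b=\min\{m\ge1:S_m\ge b\}$.

**Lemma 4.4.** *The time $T_b$ is almost surely finite, and $P(L_{T_b}>a)\le Ce^{-c\sqrt a}$ for all $b>0$ and $a\ge1$.*

*Proof.* Let $\gamma<1$ be the maximum of $\int\sqrt{f_v^kf_{v'}^k}$ over all $k$ and all $v,v'\in[0,1]$ with $|v-v'|\ge\alpha$.

*Step 1: old question points.* The sequence $M_m=F_m(x_1)$, $m\ge1$, is a martingale. Put $e_m=\min(M_m,1-M_m)$. Given the history and $u=u_{m+1}$, the next true answer is $1$ with probability $v=\min(1,u/M_m)$ if $U\le x_1$, and with probability $v'=(u-M_m)_+/(1-M_m)$ otherwise. We have $v-v'\ge\alpha$. Bayes' rule multiplies $M_m$ by $f_v/f_u$ and $1-M_m$ by $f_{v'}/f_u$. Consequently
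$$Ee_m\le E\sqrt{M_m(1-M_m)}\le\gamma^{m-1}. \tag{3}$$

Choose $\eta>0$ with $(1-\eta)D_\pi>D'$, and let $l=\lceil\eta m\rceil$. Suppose $M_l\le1/2$. By the maximal inequality, the martingale stays below $\alpha$ from time $l$ onward, except with conditional probability at most $e_l/\alpha$. If it stays below $\alpha$, all later questions lie to the right of $x_1$, so
$$M_m\le\prod_{l<h\le m}(f_1/f_{u_h})(Y_h).$$
The logarithms of these factors are i.i.d., are bounded above, and have mean at most $-D_\pi$. The case $M_l>1/2$ is the same, with $1-M_m$ and $f_0$. Chernoff's bound and (3) give
$$P(e_m>e^{-D'm})\le Ce^{-cm}. \tag{4}$$

*Step 2: growth of $S_m$.* Choose a constant $\beta'>0$ with $E\max(\iota_1,-\beta')<\varphi'$, and now let $l=\lceil\sqrt m\rceil$. Put $\hat Z_h=\mathbb 1\{F_{h+l}(x_h)>1/2\}$. This is a function of $O_h,\dots,O_{h+l}$, and $P(\hat Z_h\ne Z_h)\le\gamma^l$ by (3).

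Replace $Z_h$ by $\hat Z_h$ in $\max(\iota_h,-\beta')$. The resulting variables are bounded, their mean changes by at most $(\beta+\beta')\gamma^l$, and they are independent within each residue class modulo $l+1$. Applying Hoeffding's inequality to each class gives, for large $m$,
$$P(S_m>\varphi'm)\le m\gamma^l+(l+1)e^{-cm/l}\le Ce^{-c\sqrt m}. \tag{5}$$
By stationarity, (4), (5) and the uniformity of $U_0$, a union bound yields $P(L_0>a)\le Ce^{-c\sqrt a}$.

*Step 3: passage to the random time.* Given $U$, the past and $(u_m,k_m)$, the mean of $e^{-\iota_m/2}$ is $\int\sqrt{f_{Z_m}f_{u_m}}\le\gamma$. Hence
$$P(S_m\le b)\le e^{b/2}\gamma^m, \tag{6}$$
and $T_b$ is finite.

Let $T^{(l)}=\min\{m>l:S_m-S_l\ge b\}$, and let $H$ be the number of $l<0$ with $T^{(l)}=0$. Summing over the values of $T_b=T^{(0)}$ and shifting time gives
$$P(L_{T_b}>a)=E[H\mathbb 1_{L_0>a}],\qquad EH=1,\qquad E[H(H-1)]=2\sum_{h\ge1}P(T^{(-h)}=T^{(0)}).$$
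If $T^{(-h)}=T^{(0)}=m$, then $S_{m-1}-S_{-h}<b$ while $S_{m-1}\ge b-\beta$. This forces $S_0-S_{-h}<\beta$. By (6), $EH^2\le C$ uniformly in $b$. The Cauchy-Schwarz inequality completes the proof. □

We now convert this regularity into a bound on the cost, uniformly over priors. Write $\log_+x=\max(\log x,0)$.

**Proposition 4.5.** *Let $\mu$ be an atomless law of finite variance, and let $\theta>0$. Run the $\pi$-search until the first time $\tau\ge0$ at which the posterior has spread at most $\theta$. Then*
$$\kappa(\pi)\,E[\mathrm{cost}]\le\frac1r\log_+\frac{N(\mu)}\theta+C.$$

*Proof.* Let $N_0=N(\mu)$ and $b_0=r^{-1}\log_+(N_0/\theta)$. The posterior $\mu_m$ has quantile function $Q\circ F_m^{-1}$. For an integer $a\ge1$, let $\mathcal E_a$ be the event that:

- $U$ and all the points $x_1,x_2,\dots$ lie in $[2^{-a},1-2^{-a}]$;
- $Q(U+y)-Q(U-y)\le2^a(2^aN_0)^{1/r}y$ for all $0<y\le v_a$.

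A question point below $2^{-a}$ requires the martingale $F_m(2^{-a})$ to reach $\alpha$, which has probability at most $2^{-a}/\alpha$. The right end is similar. On $[v_a,1-v_a]$, the function $Q$ increases by $w_a\le(2^aN_0)^{1/r}$. We apply the weak-type Hardy-Littlewood inequality to its Stieltjes measure on that interval. Together these bounds give $P(\mathcal E_a^c)\le C2^{-a}$.

Suppose that $\mathcal E_a$ holds and $L_m\le a$. For $j\ge1$, set
$$h=a+\lceil\log(1/v_j)/D'\rceil,\qquad \mathcal I=F_m^{-1}\big((e^{-D'h},1-e^{-D'h})\big).$$
The interval $\mathcal I$ contains $U$ by (iii), and it contains $F_m^{-1}(v_j)$ and $F_m^{-1}(1-v_j)$.

If $h\le m$, then (ii) shows that $\mathcal I$ contains none of $x_1,\dots,x_{m-h}$. The posterior density at time $m-h$ is therefore constant on $\mathcal I$, with value $e^{S_{m-h}}$. By (i), $|\mathcal I|\le e^{-S_m+\varphi'h}$.

If $h>m$, then $S_m\le\varphi'h+\beta a$. This follows from (i) when $m\ge a$, and from $\iota\le\beta$ when $m<a$. Since $|\mathcal I|\le1$, in both cases $|\mathcal I|\le e^{-S_m+\varphi'h+\beta a}$. Hence, for a constant $C_0$,
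$$|F_m^{-1}(v_j)-U|,\ \ |F_m^{-1}(1-v_j)-U|\ \le\ \varepsilon2^{j/p},\qquad \varepsilon=e^{-S_m+C_0a}. \tag{7}$$

Let $j_0$ be the largest integer with $\varepsilon2^{j_0/p}\le v_a$. We have $j_0\ge1$ once $S_m\ge Ca$, which we now assume. Since $p>r$, the terms $j\le j_0$ contribute to $N(\mu_m)$ at most
$$2^{ar+a}N_0\,\varepsilon^r\sum_j\omega_j2^{jr/p}\le N_0\,\varepsilon^re^{Ca}.$$

For the other terms, (7) gives $F_m(v_a)\le v_{j_0}$. The function $F_m$ is linear on $[0,v_a]$, because no question point lies there. Thus $F_m^{-1}(v_{j_0+l})\ge v_{a+l}$ for $l\ge1$. The same argument at the right end gives $w_{j_0+l}(\mu_m)\le w_{a+l}(\mu)$. Moreover,
$$\frac{\omega_{j_0+l}}{\omega_{a+l}}\le2^aj_02^{-j_0}\le C2^a2^{-j_0r/p}\le\varepsilon^re^{Ca},$$
where the last step uses the maximality of $j_0$. Adding the two parts, we obtain $N(\mu_m)\le N_0e^{-rS_m+Ca}$.

Take $m=T_{b_0+C_1a}$ with $C_1$ a large constant. Then $N(\mu_m)\le\theta$ whenever $\mathcal E_a$ holds and $L_m\le a$. By Lemma 4.4,
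$$P(\tau>T_{b_0+C_1a})\le Ce^{-c\sqrt a}.$$
Outside this event, $\max_{m\le\tau}S_m\le b_0+C_1a+\beta$. Summing over $a$ gives $E\max_{m\le\tau}S_m\le b_0+C$.

Finally, $\{\tau\ge m\}$ is determined by $O_1,\dots,O_{m-1}$, which are independent of $(\iota_m,k_m)$. Therefore
$$\varphi_\pi E[\tau\wedge m]=ES_{\tau\wedge m}\le b_0+C,\qquad E[\mathrm{cost}]=W_\pi E\tau.$$
Letting $m\to\infty$ proves the claim. □

### 4.4. Algorithm

Let $\xi\in\mathbb R^n$ be a centered random vector with atomless coordinates and covariance $\Gamma$. It need not be log-concave. Choose a set $A\subseteq\{1,\dots,n\}$ of *anchors*, and let $A_i=A\cap\{1,\dots,i-1\}$. Let $a_i$ attain
$$\sigma_i^2=\min_a\left\{E(\xi_i-a\cdot\xi_{A_i})^2+|a|^2\right\},$$
and put $\rho_i=\xi_i-a_i\cdot\xi_{A_i}$. Writing $\Gamma_A$ for a principal submatrix, the Schur complement formula gives
$$1+\sigma_i^2=\frac{\det(\mathrm{Id}+\Gamma_{A_i\cup\{i\}})}{\det(\mathrm{Id}+\Gamma_{A_i})},\qquad \prod_{i\in A}(1+\sigma_i^2)=\det(\mathrm{Id}+\Gamma_A). \tag{8}$$

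The policy searches for every anchor. It searches for another coordinate only when that coordinate is much more uncertain than linear prediction suggests. Let $\mathcal F_i$ be the history after coordinate $i$ has been processed. The constant $\Lambda\ge1$ is fixed in the proof below.

**Algorithm 1.** For $i=1,\dots,n$:

1. Compute $N_i=N(\xi_i|\mathcal F_{i-1})$ and $s_i=\left(1+|a_i|^2+E[\rho_i^2|\mathcal F_{i-1}]\right)^{1/2}$.
2. If $i\in A$, run the $\pi$-search on $\xi_i$ until its posterior spread is at most $1$.
3. If $i\notin A$ and $N_i>\Lambda s_i^r$, run the $\pi$-search on $\xi_i$ until its posterior spread is at most $s_i^r$.
4. Output the posterior median $\hat\xi_i$.

All posteriors condition on every answer received so far. They are absolutely continuous with respect to the prior and almost surely have finite variance, so Proposition 4.5 applies to each search.

**Proposition 4.6.** *Algorithm 1 satisfies*
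$$\kappa(\pi)E[\mathrm{cost}]\le\tfrac12\log\det(\mathrm{Id}+\Gamma_A)+C|A|.$$
*Its errors satisfy $\|\xi_i-\hat\xi_i\|_r\le1$ for $i\in A$, and $\|\xi_i-\hat\xi_i\|_r\le\Lambda^{1/r}(1+\sigma_i^2)^{1/2}$ for $i\notin A$.*

*Proof.* We have $Es_i^2=1+\sigma_i^2$. The error bounds follow from the stopping rules, Lemma 4.2 and Jensen's inequality.

For the cost, define
$$\chi_i=\frac{N_i}{s_i^r}\mathbb 1_{N_i>\Lambda s_i^r},\qquad \Delta_i=J(\xi_{A_i}|\mathcal F_{i-1})-E\big[J(\xi_{A_i}|\mathcal F_i)\,\big|\,\mathcal F_{i-1}\big]\ge0.$$
We first show that $\chi_i\le C\Delta_i$. In words, removing unexpected uncertainty about a coordinate also removes uncertainty about the earlier anchors.

Let $V_i=a_i\cdot\xi_{A_i}=\xi_i-\rho_i$. Given $\mathcal F_{i-1}$, the vector $a_i/s_i$ is fixed and has norm at most one. Lemma 4.3 gives
$$s_i^r\Delta_i\ge J(V_i|\mathcal F_{i-1})-E\big[J(V_i|\mathcal F_i)\,\big|\,\mathcal F_{i-1}\big]. \tag{9}$$
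By Lemmas 4.2 and 4.3(b),
$$E\big[J(\rho_i|\mathcal F_i)\,\big|\,\mathcal F_{i-1}\big]\le J(\rho_i|\mathcal F_{i-1})\le Cs_i^r.$$
By Lemma 4.3(a), the first term on the right of (9) is at least
$$\tfrac12J(\xi_i|\mathcal F_{i-1})-J(\rho_i|\mathcal F_{i-1})\ge cN_i-Cs_i^r.$$
If $\chi_i>0$, a search is run and ends with spread at most $s_i^r$, whether or not $i$ is an anchor. Lemmas 4.2 and 4.3(a) then bound the subtracted term in (9) by $Cs_i^r$.

Thus $\Delta_i\ge c_2\chi_i-C_2$ whenever $\chi_i>0$, with constants that do not depend on $\Lambda$. Choosing $\Lambda=\max(1,2C_2/c_2)$ gives $\chi_i\le2\Delta_i/c_2$.

Next let $\Phi_i=EJ(\xi_{A_{i+1}}|\mathcal F_i)$, so that $\Phi_0=0$ and $\Phi_n\ge0$. A completed anchor has spread at most one, so subadditivity gives
$$\Phi_i\le\Phi_{i-1}-E\Delta_i+C\mathbb 1_{i\in A}.$$
Summing over $i$, we obtain
$$E\sum_i\chi_i\le C|A|. \tag{10}$$

We now apply Proposition 4.5 conditionally on $\mathcal F_{i-1}$. Consider $\kappa(\pi)$ times the conditional expected cost of coordinate $i$. For an anchor, $N_i\le(\Lambda+\chi_i)s_i^r$, so this quantity is at most $\log s_i+C(1+\chi_i)$. Any other coordinate is searched only when $\chi_i\ge1$, so for it the quantity is at most $C\chi_i$. Since $E\log s_i\le\frac12\log(1+\sigma_i^2)$, the result follows from (8) and (10). □

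### 4.5. Optimality

It remains to compare the determinant with $R(d)$. We use the slicing theorem in the following form (Klartag & Lehec, 2025, equations (3) and (6)). There is a universal constant $C_{\rm s}$ such that every $V\in\mathbb R^q$ with a log-concave density has differential entropy
$$\mathrm h(V)\ge\tfrac12\log\det\operatorname{Cov}(V)-C_{\rm s}q. \tag{11}$$

From now on, $\Sigma$ is the covariance matrix of $(X_i/d_i)_i$. Each coordinate of a log-concave vector is either constant or atomless. We discard the constant ones, which need no questions.

**Lemma 4.7.** *If $X$ is log-concave, then for every set $A$,*
$$R(d)\ge\tfrac12\log\det(\mathrm{Id}+\Sigma_A)-C|A|.$$

*Proof.* Let $\hat X$ meet the tolerances. For $i\in A$, put $V_i=X_i/d_i+G_i$, with independent standard Gaussian variables $G_i$. Data processing and subadditivity of entropy give
$$I(X;\hat X)\ge I(V;\hat X)\ge\mathrm h(V)-\sum_{i\in A}\mathrm h(V_i-\hat X_i/d_i).$$
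Each variable in the sum has $r$-th absolute moment at most $4$, and hence entropy at most $C$. The vector $V$ has a log-concave density and covariance $\mathrm{Id}+\Sigma_A$, so (11) applies. □

**Theorem 4.8.** *Let $0<r\le2$ and let $\pi$ be admissible. There is a constant $M$, depending only on $r$, $\pi$ and the question types, with the following property. For every $n$, every log-concave $X\in\mathbb R^n$ and all tolerances $d$, some policy that uses only $\pi$-searches on single endpoints satisfies*
$$E[\mathrm{cost}]\le\frac{R(d)}{\kappa(\pi)},\qquad \|X_i-\hat X_i\|_r\le Md_i\quad\text{for all }i.$$
*In particular, if $r<r^*$, greedy questions achieve these errors at expected cost at most $R(d)/\kappa^*$. This includes $r=1$ whenever the type $k^*$ is symmetric.*

*Proof.* Let $\lambda>1$ be a constant to be chosen. Set $\xi_i=(X_i-EX_i)/(\lambda d_i)$, so that $\Gamma=\Sigma/\lambda^2$. Choose $A$ to maximize
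$$2^{-|A|}\det(\mathrm{Id}+\Gamma_A).$$
List the anchors first, and run Algorithm 1.

Adding an index to $A$ cannot increase the maximized quantity. By (8), $1+\sigma_i^2\le2$ for $i\notin A$. Proposition 4.6 gives the error bounds with $M=\sqrt2\,\lambda\Lambda^{1/r}$.

Removing an index cannot increase it either. By Cramer's rule, every diagonal entry of $(\mathrm{Id}+\Gamma_A)^{-1}$ is at most $1/2$. The eigenvalues $\nu_l$ of $\Gamma_A$ therefore satisfy $\sum_l\nu_l/(1+\nu_l)\ge|A|/2$. Concavity of the logarithm gives
$$\frac12\log\frac{\det(\mathrm{Id}+\Sigma_A)}{\det(\mathrm{Id}+\Gamma_A)}=\frac12\sum_l\log\frac{1+\lambda^2\nu_l}{1+\nu_l}\ge\sum_l\frac{\nu_l}{1+\nu_l}\log\lambda\ge\frac{|A|}2\log\lambda.$$
Combining this with Proposition 4.6 and Lemma 4.7, we get
$$\kappa(\pi)E[\mathrm{cost}]\le R(d)+\left(C-\tfrac12\log\lambda\right)|A|,$$
where $C$ does not depend on $\lambda$. Take $\lambda=e^{2C}$. The last assertions follow by using the greedy design and Lemma 4.1(c). □

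By Lemma 4.1(b), the theorem covers every rate below $\kappa_r$. The next result shows that larger rates fail even for one endpoint. Its proof uses change of measure in the manner of Chernoff (1959).

**Theorem 4.9.** *Let the target be the interval $[0,X]$, with $X$ uniform on $[0,1]$. As $d\to0$, every policy that uses window questions and achieves $\|X-\hat X\|_r\le d$ satisfies*
$$E[\mathrm{cost}]\ge(1-o(1))\log(1/d)/\kappa_r.$$
*Consequently, for $\kappa>\kappa_r$ there is no finite $M$ such that window questions always achieve errors $Md_i$ at expected cost $R(d)/\kappa$.*

*Proof.* Every window question is here of the form "is $X\le x$?", possibly with $x<0$. Let $B<\infty$ be the expected cost. Fix $l\ge5$ and divide $[0,1]$ into $l$ equal cells. Among cells $3,\dots,l-2$, some cell $\mathcal C$ has conditional expected cost $B'\le lB/(l-4)$.

Let $P$, $P_1$ and $P_0$ be the laws of the transcript, including the policy's randomness, when $X$ is conditioned to lie in $\mathcal C$, in the first cell and in the last cell, respectively. Each conditional $r$-th power error is at most $ld^r$.

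Let $u_m$ be the probability that the $m$-th true answer is $1$, given the history, the question and $X\in\mathcal C$. The chain rule and the maximum entropy bound under an $r$-th moment constraint give
$$E_P\sum_m\varphi(u_m,k_m)\ge I(X;\hat X\mid X\in\mathcal C)\ge\log(1/d)-O_l(1). \tag{12}$$

Consider the contribution of one question to $D(P\|P_1)$. If its threshold is not to the left of $\mathcal C$, the true answer under $P_1$ is $1$, and the contribution is $D(f_{u_m}\|f_1)$. Otherwise $u_m=0$, and the contribution has the form $D(f_0\|f_v)\le D(f_0\|f_1)$, by convexity. The argument for $P_0$ is symmetric.

The event that $\hat X$ lies within $1/(2l)$ of $\mathcal C$ has probability $1-O_l(d^r)$ under $P$, and $O_l(d^r)$ under each $P_z$. By data processing, for $z=0,1$,
$$E_P\sum_mD(f_{u_m}^{k_m}\|f_z^{k_m})\ge D(P\|P_z)\ge(1-o(1))\,r\log(1/d). \tag{13}$$

The expected occupation measure of $(u_m,k_m)$ under $P$, once normalized, is a design. So (2), (12) and (13) give $\kappa_rB'\ge(1-o(1))\log(1/d)$. Let $d\to0$ and then $l\to\infty$.

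The consequence follows by applying this bound with tolerance $Md$, since uniform quantization gives $R(d)\le\log\lceil1/d\rceil$. □

Suppose that $k^*$ is unique and $0<r\le2$. Then $r^*$ is a sharp threshold. For $r<r^*$, greedy questions meet Shannon's bound up to a constant factor in error, for all log-concave priors. For $r>r^*$, Lemma 4.1(d) and Theorem 4.9 show that no policy based on window questions has this guarantee.

## 5. Efficient EM Scanning Strategy

We now apply these results to the constraints of microscopy, and show that some assumption on the prior is needed.

### 5.1. Scanning in a Single Pass

The policy of Theorem 4.8 makes two sweeps, one over the anchors and one over the other coordinates. When tissue is cut away after imaging, a second sweep is impossible. Call a policy *single-pass* if it processes the coordinates in a prescribed order, never returns to one, and outputs each estimate before moving on.

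**Theorem 5.1.** *Let $0<r\le2$ and $0<\kappa<\kappa_r$. There is a constant $M$, depending only on $r$, $\kappa$ and the question types, with the following property. For every log-concave $X$, every order and all tolerances $d$, some single-pass policy with endpoint questions satisfies*
$$E[\mathrm{cost}]\le R(d)/\kappa,\qquad \|X_i-\hat X_i\|_r\le Md_i\quad\text{for all }i.$$

*Proof.* Choose an admissible $\pi$ with $\kappa(\pi)>\kappa$. Put $\xi_i=(X_i-EX_i)/d_i$, so that $\Gamma=\Sigma$, and fix $\lambda>1$. In the prescribed order, make $i$ an anchor exactly when $1+\sigma_i^2>\lambda^2$. This is well defined, because $\sigma_i$ depends only on the earlier anchors. By Proposition 4.6, Algorithm 1 has errors at most $\Lambda^{1/r}\lambda d_i$.

Let $\mathcal V=\frac12\log\det(\mathrm{Id}+\Sigma_A)$. By (8), $|A|\le\mathcal V/\log\lambda$. Proposition 4.6 and Lemma 4.7 give
$$\kappa(\pi)E[\mathrm{cost}]\le\Big(1+\frac C{\log\lambda}\Big)\mathcal V,\qquad R(d)\ge\Big(1-\frac C{\log\lambda}\Big)\mathcal V.$$
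A sufficiently large constant $\lambda$ gives the claim. □

### 5.2. Accuracy for a Given Budget

Take $r=1$ and consider the total boundary error $E\sum_i|X_i-\hat X_i|$. For strips of unit height, it bounds the expected mislabelled area. Its distortion-rate function is
$$\mathcal D(R)=\inf\Big\{E\sum_i|X_i-\hat X_i|:\ I(X;\hat X)\le R\Big\}.$$
Let $\mathrm{OPT}(B)$ be the infimum of this error over policies with arbitrary yes/no questions and expected cost at most $B$. Let $\mathrm{GR}(B)$ be the same infimum over policies that ask only greedy endpoint questions.

**Corollary 5.2.** *Suppose $r^*>1$, as holds when the type $k^*$ is symmetric. There is a constant $M$, depending only on the question types, such that for every log-concave prior and every $B\ge0$,*
$$\mathcal D(\kappa^*B)\le\mathrm{OPT}(B)\le\mathrm{GR}(B)\le M\,\mathcal D(\kappa^*B).$$

*Proof.* The first inequality is the argument for (1), and the second is trivial. For the third, take any $\hat X$ with finite error and $I(X;\hat X)\le\kappa^*B$. Set $d_i=E|X_i-\hat X_i|+\eta$, so that $R(d)\le\kappa^*B$. Apply Theorem 4.8, let $\eta\to0$, and take the infimum over $\hat X$. □

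The corollary covers Gaussian classifier scores with equal variances. For the Gaussian scores with unequal variances allowed by Sznitman et al. (2013), it applies whenever $r^*>1$. In every case, Theorem 5.1 applies with $\kappa_1\ge\kappa^*/3$.

The exact coefficient of $B$ matters. If the covariance has rank $q\ge1$, quantization and the Shannon lower bound give $\mathcal D(R)=\Theta(e^{-R/q})$, with constants that depend on the prior. Under the hypothesis of the corollary, the best error for one interval with a log-concave joint density is therefore $\Theta(e^{-\kappa^*B/2})$. Wasting a fixed fraction of the budget would increase this error by a factor exponential in $B$.

### 5.3. The Role of the Prior

The theorems fail for arbitrary priors. Take $m$ strips, with $m\ge4$ even. Let every cross-section be $[0,1]$, except for a uniformly chosen one that is $[0,2]$. Then $R(d)\le\log m$ for all $d$.

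Suppose that a policy asks at most $m/8$ window questions on average. With probability at least $3/4$, it stops within $m/2$ questions. With probability at least $1/2$, none of its first $m/2$ questions concerns the exceptional strip. Both events hold with probability at least $1/4$, and then at least $m/2$ strips remain equally likely candidates. The conditional total $r$-th power error is then at least $2^{-r}$.

A total $r$-th power error below $1/16$ thus requires a number of questions linear in $m$, although $R(d)$ is logarithmic.

## 6. Conclusion

For log-concave shape priors and symmetric noise, greedy questions about single endpoints are as effective as arbitrary questions about the whole object, up to a factor in absolute error that depends only on the question types. For general noise and $0<r\le2$, the best uniform rate is $\kappa_r$, and it can be approached without ever revisiting a strip.

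The results concern expected cost with adaptive stopping, and assume known noise laws and costs that do not depend on the window. The policy uses exact posteriors, and we have neither bounded its running time nor optimized $M$. Moments $r>2$, and attainment of $\kappa_r$ itself when $r\ge r^*$, are left open.
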